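\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,natbib,hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
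\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\myendproof}{\hfill$\square$}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\quad}

\newtheorem{Th}{Theorem}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{As}{Assumption}
\newtheorem{Lem}{Lemma}[section]

\title{Dimension-Free Approximation of Schr\"odinger Potentials\\ between Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for Schr\"odinger bridge solvers compare the learned potential with the best one in a given class. They are informative in high dimension only if a class of moderate size contains a good potential. We study this question when the source and the target are mixtures of $K$ Gaussians in $\R^d$ with unequal covariances and the time horizon is fixed. For the Gaussian mixture potentials used in practice the answer is negative: already for $K = 2$, accuracy $\delta$ in Kullback--Leibler divergence requires $(c/\delta)^{d/16}$ components when $d$ is large. For a modified class, in which the potentials of the source components are added harmonically, it is positive. We prove that $\exp(\mathrm{polylog}(K/\delta))$ terms suffice, whatever the dimension, the means and the weights. Such a potential can be computed, and its coupling sampled, in time polynomial in $d$ and quasi-polynomial in $K/\delta$. The proof rests on a regularizing property of Sinkhorn iterations: a few steps turn any bounded function into one that nearly depends on a dimension-free list of quadratic forms.
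\end{abstract}

\section{Introduction}

In unpaired data translation, a learner observes one sample from a source density $\rho_0$ on $\R^d$ and another from a target density $\rho_T$, and has to construct a random map that carries the first to the second. The Schr\"odinger bridge is a canonical choice of such a map. It is defined through a reference process, for which we take
\begin{equation}\label{eq:ou}
    \dd X_t^0 = b(m - X_t^0)\,\dd t + \Sigma^{1/2}\,\dd W_t, \quad 0 \leq t \leq T.
\end{equation}
Let $\Sigma_T$ be the covariance of $X_T^0$ given $X_0^0$. The transition density has the form
\[
    \sfq_T(y \,|\, x) = \exp\left\{x^\top \Gamma y - q_0(x) - q_1(y)\right\},
    \qquad \Gamma = e^{-bT}\Sigma_T^{-1},
\]
with quadratic polynomials $q_0$ and $q_1$. The Schr\"odinger coupling $\pi^*$ is the coupling of $\rho_0$ and $\rho_T$ with the smallest Kullback--Leibler (KL) divergence from $\rho_0(x)\sfq_T(y\,|\,x)$. It belongs to the family
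\[
    \pi^\varphi(x, y) = \frac{\rho_0(x)\,\sfq_T(y \,|\, x)\,e^{\varphi(y)}}{\cT_T[e^\varphi](x)},
    \qquad \cT_T[g](x) = \int g(y)\,\sfq_T(y\,|\,x)\,\dd y,
\]
indexed by log-potentials $\varphi$. Given i.i.d.\ samples $Z_1, \dots, Z_n \sim \rho_0$ and $Y_1, \dots, Y_n \sim \rho_T$, one can estimate it by minimizing
\begin{equation}\label{eq:erm}
    \hat\cL(\varphi) = \frac1n \sum_{l = 1}^n \log \cT_T[e^\varphi](Z_l) - \frac1n \sum_{l = 1}^n \varphi(Y_l)
\end{equation}
over a class $\Phi$. In the LightSB solver of \citet{korotin24} and its Ornstein--Uhlenbeck version \citep{puchkin26}, $e^\varphi$ is a Gaussian mixture times a fixed factor.

\citet{puchkin26} bound the KL error of this estimator by
\[
    \Delta(\Phi) = \inf_{\varphi \in \Phi} \KL(\pi^*, \pi^\varphi)
\]
plus a remainder. If $\Delta(\Phi)$ is small and $\Phi$ has $D$ parameters, the remainder is of order $Dd/n$ up to logarithms. They do not bound $\Delta(\Phi)$, and the universal approximation theorem of \citet{korotin24} gives no rate. It has therefore remained unclear whether multimodal high-dimensional data can be translated by any class with a moderate number of parameters, and whether Gaussian mixtures form such a class. We answer both questions for the basic multimodal model, in which $\rho_0$ and $\rho_T$ are themselves Gaussian mixtures.

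\paragraph{Contribution.}
\begin{itemize}
    \item We introduce a class of potentials that attains $\Delta(\Phi) \leq \delta$ with a number of terms that is independent of $d$ and quasi-polynomial in $K/\delta$. We also give an algorithm, polynomial in $d$, that finds such a potential (Theorem \ref{th:main}). The components may overlap, their covariances need not commute, and $T$ need not grow with $d$ or $1/\delta$.
    \item We prove that Gaussian mixture potentials need exponentially many components in $d$, for every fixed $T$, even when the source has two components and the target has one (Theorem \ref{th:lower}).
    \item We deduce that the minimizer of \eqref{eq:erm} over a suitable part of the new class learns the bridge from polynomially many unpaired observations (Corollary \ref{cor:samples}).
\end{itemize}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm of a tensor. The standard Gaussian measure on $\R^d$ is $\gamma$. For a function $f$ on $\R^d$, the mean $\E f$, the variance and the norms $\|f\|_{L_p}$ refer to $\gamma$. Expectation over the randomness of an algorithm is denoted by $\sfE$, and $\TV$ is the total variation distance. We set $[t]_\alpha^\beta = (t \vee \alpha) \wedge \beta$. A \emph{quadratic} is a polynomial of degree at most two. The letter $C$ and the symbols $\cO$ and $\lesssim$ refer to absolute constants, which may change from line to line.

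\section{Related work}

Quantitative approximation of Schr\"odinger potentials is a recent topic. \citet{belomestny26} approximate a transformed potential and obtain statistical rates with a factor $(\log n)^{\cO(d)}$. The work closest to ours is \citet{patarusau26}. There, the source is standard Gaussian and the target is an isotropic Gaussian blur of a measure on a $k$-dimensional subspace. The problem then splits into a Gaussian part and a $k$-dimensional part. For $bT \gtrsim \log\log(1/\delta)$, a network with $(\log(1/\delta))^{\cO(k)}$ weights matches the terminal marginal to accuracy $\delta$. For fixed $k$, this dependence on $\delta$ is better than ours. Applied to a mixture of $K$ Gaussians, however, the result needs covariances that agree outside the subspace, and its bound is exponential in $k$, which can be as large as $K$ even for identical covariances. When the covariances differ in all directions, no such subspace exists. Plug-in estimators avoid approximation altogether, but the constants of \citet{rigollet25} are exponential in the squared diameter of the data, which here is typically of order $d$.

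Between two single Gaussians the bridge is explicit \citep{janati20}. For mixtures, a common approach solves the problem for each pair of components and mixes the solutions \citep{chen19, delon20, rapakoulias25}. The result is feasible but in general not optimal, and the discrepancy is studied in \citet{ganguly26} and \citet{lifted26}. We start from the same pairwise bridges, but approximate $\pi^*$ itself to any accuracy. Theorem \ref{th:lower} shows that a mixture of $K^2$ Gaussian couplings cannot do this. We know of no earlier bound on approximation size or running time for this problem that is polynomial in $d$.

Several of our tools come from elsewhere. Coupling estimates are propagated along Sinkhorn iterations in \citet{conforti23}. Splitting a quadratic form into a low-rank part and a part of small operator norm is standard in the study of polynomial threshold functions \citep{de14}. Nested Monte Carlo is a known way to solve nonlinear equations in high dimension \citep{hutzenthaler20}, and radial functions are a known source of lower bounds \citep{eldan16}. The new ingredients are the reduction \eqref{eq:V_H} to bounded unknowns and Lemma \ref{lem:key}.

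\section{Main Results}

We need two assumptions. The first places no restriction on $bT$.

\begin{As}\label{as:process}
The reference process is \eqref{eq:ou}, where $b \geq 0$, $T > 0$, $m \in \R^d$ and $\Sigma \succ 0$.
\end{As}

\begin{As}\label{as:mixtures}
There are disjoint index sets $\cI_0$ and $\cI_T$ with at most $K$ elements each, $K \geq 2$, such that
\[
    \rho_0 = \sum_{i \in \cI_0} w_i\, \cN(\mu_i, A_i),
    \qquad
    \rho_T = \sum_{j \in \cI_T} w_j\, \cN(\mu_j, A_j).
\]
The weights are positive and the covariances are positive definite. A number $\kappa \geq 1$ satisfies $\|A_i^{1/2} \Gamma A_j^{1/2}\| \leq \kappa$ for all $i \in \cI_0$ and $j \in \cI_T$.
\end{As}

The number $\kappa$ compares the variance inside a component with the reference noise, one direction at a time. If $\Sigma = \sigma^2 I_d$ and all covariances are at most $\mathtt v^2 I_d$, one can take $\kappa = 1 \vee \mathtt v^2 b / (\sigma^2 \sinh bT)$. A constant $\kappa$ thus allows every coordinate of the output to keep a constant correlation with the input. This correlation vanishes in the regime $bT \gtrsim \log d$ of \citet{puchkin26}.

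We say that a polynomial has \emph{size} at most $N$ if it is a sum of products of quadratics with at most $N$ factors in total. Let $\Phi(K, N)$ consist of the functions $\varphi$ of the form
\begin{equation}\label{eq:class}
    e^{\varphi(y)} = \sum_{j} \Bigg( \sum_{i} e^{Q_{ij}(y)}\, \big[h_{ij}(y)\big]_1^B \Bigg)^{-1},
\end{equation}
where both sums have at most $K$ terms, $B \geq 1$, the $Q_{ij}$ are quadratics, and the $h_{ij}$ are polynomials of size at most $N$. Such a function has $\cO(K^2 N d^2)$ parameters. In our construction, $e^{-Q_{ij}}$ is a multiple of the potential of the Gaussian bridge between components $i$ and $j$. These potentials are added over the target components and added harmonically over the source components. LightSB corresponds to inner sums with one term and $h_{ij} = 1$.

\begin{Th}\label{th:main}
Suppose that Assumptions \ref{as:process} and \ref{as:mixtures} hold. Let $\delta \in (0, 1/2]$ and put
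\[
    \lambda = \kappa \log(K\kappa/\delta), \qquad N = \exp(C\lambda^6),
\]
where $C$ is a sufficiently large absolute constant.
\begin{enumerate}
    \item[(a)] Some $\varphi \in \Phi(K, N)$ satisfies $\KL(\pi^*, \pi^\varphi) \leq \delta$.
    \item[(b)] Let $\Lambda \geq 2$ bound $d$, $\|\Gamma\|$ and the norms of all means and covariances. Given the parameters of the mixtures, a randomized algorithm finds such a $\varphi$ with probability at least $2/3$, using $\Lambda^C \exp(C\lambda^7)$ operations.
    \item[(c)] On the same event, for all $x$ outside a set of $\rho_0$-measure at most $\delta$, an exact sample from $\pi^\varphi(\cdot\,|\,x)$ can be drawn with $d^2\exp(C\lambda^7)$ operations in expectation.
\end{enumerate}
\end{Th}

Operations are counted in real arithmetic. Elementary functions and uniform or Gaussian random numbers have unit cost, and a spectral decomposition costs $\cO(d^3)$.

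\begin{Rem}
The size $N$ does not depend on the dimension, the means, the weights or the smallest eigenvalues of the covariances. The path measures of $\pi^*$ and $\pi^\varphi$ share the bridges of the reference process, so the KL divergence between them on the whole interval $[0, T]$ is also at most $\delta$.
\end{Rem}

The next theorem shows that the usual class cannot replace \eqref{eq:class}.

\begin{Th}\label{th:lower}
Fix $b \geq 0$, $T > 0$ and $\sigma > 0$. Let $\Sigma = \sigma^2 I_d$ and
\[
    \rho_0 = \tfrac12\, \cN(0, I_d) + \tfrac12\, \cN(0, 4I_d), \qquad \rho_T = \cN(0, I_d).
\]
There is $c_0 = c_0(b, T, \sigma) > 0$ with the following property. For every $D \geq 1$ and all sufficiently large $d$,
\[
    \TV(\pi^*, \pi) \geq c_0 D^{-8}
\]
whenever each conditional law $\pi(\cdot\,|\,x)$ is a mixture of at most $D^d$ Gaussians, whose weights, means and covariances are arbitrary measurable functions of $x$.
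\end{Th}

If $e^\varphi$ is a sum of $N$ exponentials of quadratics, then $\pi^\varphi(\cdot\,|\,x)$ is a mixture of $N$ Gaussians. By Pinsker's inequality, for fixed small $\delta$ and large $d$, such potentials need $N > (c_0^2/\delta)^{d/16}$ to reach $\Delta(\Phi) \leq \delta$. No amount of data removes this error. On the same example, Theorem \ref{th:main} gives a size that does not depend on $d$.

We finally return to unknown marginals. Let $\cG$ be the set of mixtures of at most $K$ Gaussians with means of norm at most $\Lambda$ and covariances between $\Lambda^{-1} I_d$ and $\mathtt v^2 I_d$. Suppose that $2 \vee d \vee \|\Gamma\| \vee \mathtt v^2 \leq \Lambda$. Put $\kappa = 1 \vee \mathtt v^2\|\Gamma\|$ and $\Upsilon = K\Lambda/\delta$.

\begin{Cor}\label{cor:samples}
Let $\rho_0, \rho_T \in \cG$, and let $\delta$ and $N$ be as in Theorem \ref{th:main}.
\begin{enumerate}
    \item[(i)] Let $\rho_0', \rho_T' \in \cG$ be within $\Upsilon^{-C}$ of $\rho_0, \rho_T$ in total variation. A successful run of the algorithm on $(\rho_0', \rho_T')$ returns $\varphi$ with $\KL(\pi^*, \pi^\varphi) \leq 3\delta$.
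    \item[(ii)] There is a finite class $\Phi \subset \Phi(K, N)$, the same for all $\rho_0, \rho_T \in \cG$, such that for $n \geq \Upsilon^C$ the minimizer $\hat\varphi$ of \eqref{eq:erm} over $\Phi$ satisfies $\KL(\pi^*, \pi^{\hat\varphi}) \leq 4\delta$ with probability at least $1 - \exp(-n/\Upsilon^C)$.
\end{enumerate}
\end{Cor}

Part (i) reduces unpaired translation to fitting the two marginals separately. We make no claim about the running time of that fit or of the minimization in (ii), and we have not optimized the exponent in the sample size.

\section{Conclusion}

At a fixed noise level per coordinate, the Schr\"odinger potential between two Gaussian mixtures is described to any accuracy by a dimension-free number of quadratic forms, and it can be computed in time polynomial in the dimension. The parametrization matters, since ordinary Gaussian mixture potentials need exponentially many terms. We do not know whether $N$ can be made polynomial in $K/\delta$, or whether its exponential growth in $\kappa$ is necessary.

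\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.19588(2026)]{lifted26}
When are lifted Schr\"odinger bridges between Gaussian mixtures optimal? Sharp asymptotics and two-sided bounds. Preprint, arXiv:2612.19588, 2026.

\bibitem[Belloni et al.(2015)]{belloni15}
A.~Belloni, T.~Liang, H.~Narayanan, A.~Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. \emph{COLT}, 2015. arXiv:1501.07242.

\bibitem[Belomestny et al.(2026)]{belomestny26}
D.~Belomestny, A.~Naumov, N.~Puchkin, D.~Suchkov. Schr\"odinger bridge problem via empirical risk minimization. arXiv:2602.08374, 2026.

\bibitem[Borell(1982)]{borell82}
C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.}, 180, 1982.

\bibitem[Carbery and Wright(2001)]{carbery01}
A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.

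\bibitem[Chen et al.(2015)]{chen15}
W.-K.~Chen, N.~Dafnis, G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280, 2015.

\bibitem[Chen et al.(2019)]{chen19}
Y.~Chen, T.~Georgiou, A.~Tannenbaum. Optimal transport for Gaussian mixture models. \emph{IEEE Access}, 7, 2019.

\bibitem[Conforti et al.(2023)]{conforti23}
G.~Conforti, A.~Durmus, G.~Greco. Quantitative contraction rates for Sinkhorn algorithm: beyond bounded costs and compact marginals. arXiv:2304.04451, 2023.

\bibitem[De and Servedio(2014)]{de14}
A.~De, R.~Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}, 2014.

\bibitem[Delon and Desolneux(2020)]{delon20}
J.~Delon, A.~Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. \emph{SIAM J. Imaging Sci.}, 13, 2020.

\bibitem[Eldan and Shamir(2016)]{eldan16}
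R.~Eldan, O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.

\bibitem[Ganguly et al.(2026)]{ganguly26}
S.~Ganguly, G.~Rapakoulias, P.~Tsiotras. Lifted Schr\"odinger bridges for Gaussian mixture endpoints: projection gaps and path-space obstructions. arXiv:2605.24795, 2026.

\bibitem[Hutzenthaler et al.(2020)]{hutzenthaler20}
M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A.~Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. \emph{SN Partial Differ. Equ. Appl.}, 1, 2020.

\bibitem[Janati et al.(2020)]{janati20}
H.~Janati, B.~Muzellec, G.~Peyr\'e, M.~Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{NeurIPS}, 2020.

\bibitem[Janson(1997)]{janson97}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

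\bibitem[Korotin et al.(2024)]{korotin24}
A.~Korotin, N.~Gushchin, E.~Burnaev. Light Schr\"odinger bridge. \emph{ICLR}, 2024.

\bibitem[Nutz(2022)]{nutz22}
M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.

\bibitem[Patarusau et al.(2026)]{patarusau26}
A.~Patarusau, N.~Puchkin, K.~Yakovlev. On approximation and estimation of Schr\"odinger potentials in a low-dimensional data model. arXiv:2611.36333, 2026.

\bibitem[Puchkin et al.(2026)]{puchkin26}
N.~Puchkin, D.~Suchkov, A.~Naumov, D.~Belomestny. Tight bounds for Schr\"odinger potential estimation in unpaired data translation. \emph{ICLR}, 2026. arXiv:2508.07392.

\bibitem[Rapakoulias et al.(2025)]{rapakoulias25}
G.~Rapakoulias, A.~R.~Pedram, F.~Liu, L.~Zhu, P.~Tsiotras. Go with the flow: fast diffusion for Gaussian mixture models. \emph{NeurIPS}, 2025.

\bibitem[Rigollet and Stromme(2025)]{rigollet25}
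P.~Rigollet, A.~J.~Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}, 53, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:main}}

\subsection{Proof Insights}

The log-potential typically fluctuates on the scale $\sqrt d$, while we need it to accuracy $\delta$. We first isolate the large part. Reverse hypercontractivity shows that, at a small cost in KL divergence, the dual potential on each component is a maximum of $K$ quadratics plus a function bounded by $\cO(\lambda)$. The quadratics are explicit up to $K^2$ additive constants.

The bounded parts solve a convex problem, to which we apply Sinkhorn iterations. Start the iteration at two points and drive both by the same Gaussian noise. The points approach each other geometrically, and the logarithmic update does not amplify differences. Consequently, an iterate sees its argument mainly through the quadratics met along short paths in the bipartite graph of components. There are quasi-polynomially many such paths. One more Gaussian smoothing turns a function of these quadratics into a polynomial of small size. This holds for every bounded starting point, so an algorithm can compress its iterate every few steps.

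The published results that we use are stated in Appendix \ref{sec:aux}.

\subsection{Rigorous proof}

Throughout, we use
\begin{equation}\label{eq:parameters}
    \theta = \frac1{3\kappa}, \quad \varrho = 1 - \theta, \quad
    M = \frac1\theta \log\frac{32K^2}{\theta\delta}, \quad a = e^{-M}, \quad \eps = a^{10}.
\end{equation}
Note that $M \lesssim \lambda$, $\kappa \leq \lambda$, $\kappa\log K \leq \lambda$ and $a \leq (\delta/(96K^2))^3$. Put $\cI = \cI_0 \cup \cI_T$, and write $i \sim j$ if $i$ and $j$ lie on different sides.

\step{Step 1: lifting to the components.}
Let $x_i(u) = \mu_i + A_i^{1/2}u$ for $i \in \cI$. For $i \in \cI_0$ and $j \in \cI_T$, put $\Gamma_{ij} = A_i^{1/2}\Gamma A_j^{1/2}$. Obtain $R_{ij}$ from $\Gamma_{ij}$ by replacing each singular value $s$ with the root $r \in [0, 1)$ of $r/(1 - r^2) = s$, and put $R_{ji} = R_{ij}^\top$. Since $r \leq 2\kappa(1 - r)$, we have $\|R_{ij}\| \leq \varrho$.

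Let $\gamma_{ij}$ be the Gaussian law on $\R^{2d}$ with marginals $\gamma$ and cross-covariance $R_{ij}$. Inverting its covariance matrix gives
\begin{equation}\label{eq:gaussian_bridge}
    e^{x_i(u)^\top \Gamma x_j(v)}\,\gamma(\dd u)\,\gamma(\dd v) = e^{p_{ij}(u) + p_{ji}(v)}\,\gamma_{ij}(\dd u, \dd v),
\end{equation}
where
\begin{align*}
    p_{ij}(u) &= x_i(u)^\top\Gamma\mu_j + \tfrac12 u^\top \Gamma_{ij}R_{ji}u + \tfrac12\log\det(I_d - R_{ji}R_{ij}), \\
    p_{ji}(v) &= \mu_i^\top\Gamma A_j^{1/2}v + \tfrac12 v^\top R_{ji}\Gamma_{ij}v.
\end{align*}
For $i \sim j$, in either order, the conditional expectation operator is
\[
    P_{ij}g(u) = \E\, g(R_{ji}u + S_{ji}\zeta), \qquad S_{ji} = (I_d - R_{ji}R_{ij})^{1/2}, \quad \zeta \sim \gamma.
\]
It is a contraction on every $L_p$ with $p \geq 1$, and its adjoint is $P_{ji}$. For a family $\psi = (\psi_i)_{i \in \cI}$ in $L_1$, define the convex functional
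\[
    \cJ(\psi) = \sum_{i \in \cI} w_i \E\psi_i + \sum_{i \in \cI_0,\, j \in \cI_T} w_iw_j \int e^{p_{ij}(u) - \psi_i(u) + p_{ji}(v) - \psi_j(v)}\,\dd\gamma_{ij} - 1.
\]
Take $\psi_0^*$ and $\psi_T^*$ from Lemma \ref{lem:existence}. Put $\psi_i^* = \psi_0^* \circ x_i$ for $i \in \cI_0$ and $\psi_j^* = \psi_T^* \circ x_j$ for $j \in \cI_T$. By \eqref{eq:gaussian_bridge}, the double sum in $\cJ(\psi^*)$ equals one. Hence $\cJ^* := \cJ(\psi^*) = \int \psi_0^*\rho_0 + \int\psi_T^*\rho_T$.

Let $\sfp_j$ be the density of $\cN(\mu_j, A_j)$. To a family $\psi$ with $\cJ(\psi) < \infty$ we associate
\begin{equation}\label{eq:nu}
    \nu(y) = \sum_{j \in \cI_T} w_j\,\sfp_j(y)\,e^{-\psi_j(x_j^{-1}(y))}, \quad
    \varphi = \log\nu + q_1, \quad
    \cZ(x) = \int e^{x^\top\Gamma y}\nu(y)\,\dd y,
\end{equation}
and $z_i = e^{-\psi_i}\,\cZ \circ x_i$ for $i \in \cI_0$. We claim that
\begin{equation}\label{eq:duality}
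    \KL(\pi^*, \pi^\varphi) + \sum_{i \in \cI_0} w_i\,\E(z_i - 1 - \log z_i) \leq \cJ(\psi) - \cJ^*.
\end{equation}
Indeed,
\[
    \log\frac{\pi^*(x, y)}{\pi^\varphi(x, y)} = -\psi_0^*(x) - \psi_T^*(y) + \log\cZ(x) + \log\frac{\rho_T(y)}{\nu(y)}.
\]
By Jensen's inequality, the last term is at most $\sum_j (w_j\sfp_j/\rho_T)\,\psi_j \circ x_j^{-1}$, whose $\rho_T$-integral is $\sum_j w_j\E\psi_j$. Moreover, $\log\cZ \circ x_i = \psi_i + \log z_i$, and $\sum_i w_i\E z_i$ is the double sum in $\cJ(\psi)$. Integrating against $\pi^*$ gives \eqref{eq:duality}. In particular, $\cJ \geq \cJ^*$.

\step{Step 2: reduction to bounded unknowns.}
An \emph{offset} is an array $c = (c_{ij})_{i \sim j}$ with $c_{ji} = -c_{ij}$. Define
\[
    \psi_i^c = \max_{j \sim i}\,(p_{ij} + c_{ij}), \qquad
    V(c) = \inf\left\{\cJ(\psi) : \psi_i \geq \psi_i^c - M \text{ for all } i \in \cI\right\}.
\]
Let $n_{ij} = (\E e^{\theta(p_{ij} - \psi_i^*)})^{1/\theta} > 0$. Every term of the double sum in $\cJ(\psi^*)$ is at most one, so Lemma \ref{lem:reverse} yields $w_iw_jn_{ij}n_{ji} \leq 1$. The offset defined by $c_{ij}^* = -\log(w_in_{ij})$ for $i \in \cI_0$ therefore satisfies
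\begin{equation}\label{eq:moment}
    \E \exp\left\{\theta\,(p_{ij} + c_{ij}^* - \psi_i^*)\right\} \leq w_i^{-\theta}
    \quad \text{for all $i \in \cI$ and $j \sim i$.}
\end{equation}
Replace $\psi_i^*$ by $\psi_i^* \vee (\psi_i^{c^*} - M)$. This can only decrease the double sum. Since $t_+ \leq e^{\theta t}/\theta$, we obtain
\begin{equation}\label{eq:truncation}
    V(c^*) - \cJ^* \leq \sum_{i \in \cI}\sum_{j \sim i} w_i\,\E\,(p_{ij} + c_{ij}^* - \psi_i^* - M)_+ \leq \frac{2K^2e^{-\theta M}}{\theta} = \frac{\delta}{16}.
\end{equation}

Now fix any offset $c$ and write $\psi_i = \psi_i^c - f_i$. Put
\[
    \xi_{ijl} = p_{ij} + c_{ij} - p_{il} - c_{il}, \qquad
    s_{ij} = e^{p_{ij} + c_{ij} - \psi_i^c} = \exp\min_{l \sim i}\xi_{ijl} \in (0, 1].
\]
Then $\cJ(\psi) = \cE(c) + \cH_s(f)$, where $\cE(c) = \sum_{i \in \cI} w_i\E\psi_i^c$ and
\[
    \cH_s(f) = -\sum_{i \in \cI} w_i\E f_i + \sum_{i \in \cI_0,\, j \in \cI_T} w_iw_j\,\E\left(s_{ij}e^{f_i}\,P_{ij}[s_{ji}e^{f_j}]\right) - 1.
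\]
The constraint in $V(c)$ reads $f_i \leq M$. If the functions on one side are fixed and at most $M$, the constrained minimizer on the other side is
\[
    f_i = -\log\Big(a \vee \sum_{j \sim i} w_js_{ij}P_{ij}[s_{ji}e^{f_j}]\Big) \geq -M.
\]
Let $\cF$ be the set of families with $|f_i| \leq M$ for all $i$. Updating the two sides in turn shows that
\begin{equation}\label{eq:V_H}
    V(c) = \cE(c) + \inf_{f \in \cF}\cH_s(f).
\end{equation}

\step{Step 3: Sinkhorn iterations.}
The quadratics $\xi_{ijl}$ may have a large variance, so we flatten them. For $L \geq 1$, set
\[
    \tilde\xi_{ijl} = \frac{L\,\xi_{ijl}}{L \vee \sqrt{\Var\,\xi_{ijl}}}, \qquad
    \tilde s_{ij} = \exp\min_{l \sim i}\tilde\xi_{ijl} \in (0, 1].
\]
Then $\Var\,\tilde\xi_{ijl} \leq L^2$. The difference $|\tilde s_{ij} - s_{ij}|$ is at most the sum of $e^{-|\tilde\xi_{ijl}|}$ over those $l$ for which $\tilde\xi_{ijl} \neq \xi_{ijl}$. For these $l$ we have $\|\tilde\xi_{ijl}\|_{L_2} \geq L$, and Lemma \ref{lem:cw} gives $\E e^{-|\tilde\xi_{ijl}|} \lesssim L^{-1/2}$. We take $L = (CK/\eps)^2 = e^{\cO(\lambda)}$ and write $\cH = \cH_{\tilde s}$. Then
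\begin{equation}\label{eq:flatten}
    \|\tilde s_{ij} - s_{ij}\|_{L_1} \leq \eps, \qquad \sup_{\cF}|\cH - \cH_s| \leq 2a^{-2}\eps \leq a.
\end{equation}

Let $f$ be a family indexed by one side and bounded by $M$ in absolute value. The minimizer of $\cH$ over the other side is
\[
    (\cS f)_i = -\log\Big(a \vee \sum_{j \sim i} w_j\,\tilde s_{ij}\,P_{ij}[\tilde s_{ji}e^{f_j}]\Big).
\]
The following lemma is the core of the proof. It is proved in Appendix \ref{sec:key}.

\begin{Lem}\label{lem:key}
There are an odd integer $\ell \lesssim \lambda^3$ and linear spaces $\cV_{ji}$, $j \in \cI_T$, $i \in \cI_0$, with the following property. For every measurable family $f = (f_j)_{j \in \cI_T}$ with $|f_j| \leq M$, the function
\begin{equation}\label{eq:h}
    h_{ji} = P_{ji}\left[\tilde s_{ij}\exp(\cS^\ell f)_i\right]
\end{equation}
is within $\eps$ of $\cV_{ji}$ in $L_2$. Each $\cV_{ji}$ is spanned by $e^{\cO(\lambda^6)}$ products of $\cO(\lambda^2)$ quadratics. These products and their Gram matrix can be computed with $d^3e^{\cO(\lambda^6)}$ operations.
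\end{Lem}

\step{Step 4: minimization for a fixed offset.}
For $f$ as in the lemma, put $\gap(f) = \cH(\cS f, f) - \inf_\cF\cH$. This quantity lies in $[0, 4M + a^{-2}]$ and does not increase under $\cS^2$. Since $\cH(\cS f, f)$ is a minimum over the first argument,
\begin{equation}\label{eq:gap_lipschitz}
    |\gap(f) - \gap(f')| \leq 2a^{-2}\sum_{j \in \cI_T} w_j\|f_j - f_j'\|_{L_1}.
\end{equation}

Let $(g^\circ, f^\circ) \in \cF$. By convexity, the derivative of $\cH$ at $(\cS f, f)$ in the direction $(g^\circ - \cS f, f^\circ - f)$ is at most $\cH(g^\circ, f^\circ) - \cH(\cS f, f)$. The contribution of the first argument is nonnegative, because $\cS f$ is optimal. So the same bound holds for the derivative at zero of $t \mapsto \cH(\cS f, f + t(f^\circ - f))$. The second derivative of this function on $[0, 1]$ is at most $4M^2a^{-2}$. Take $t = a^4$, use $2M^2a \leq 1$, and optimize over $(g^\circ, f^\circ)$. This gives
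\begin{equation}\label{eq:descent}
    \gap(\cS^{\ell + 1}f) \leq \gap(\cS^2f) \leq (1 - a^4)\,\gap(f) + a^5.
\end{equation}

One \emph{round} of the algorithm approximates the map $f \mapsto \cS^{\ell + 1}f$ in three stages.

First, it applies $\cS$ to $f$ a total of $\ell$ times, replacing each $P_{ij}$ by an average over $n_0$ stored copies of $\zeta$. Fresh copies are drawn for each application. Denote the $t$-th iterate by $\hat f^t$, and let $e_t^2 = \max_i\sfE\|\hat f_i^t - (\cS^tf)_i\|_{L_2}^2$. The averaged functions are bounded by $1/a$, and the maps $z \mapsto \log(a \vee z)$ and $z \mapsto e^{z \wedge M}$ are $1/a$-Lipschitz. Hence $e_t \leq a^{-2}(e_{t - 1} + n_0^{-1/2})$ with $e_0 = 0$. A choice $n_0 = e^{\cO(\lambda^4)}$ gives $e_\ell \leq a\eps$. One evaluation of $\hat f^\ell$ requires $(Kn_0)^\ell = e^{\cO(\lambda^7)}$ evaluations of $f$.

Second, let $\hat g = \tilde s_{ij}\exp\hat f_i^\ell$. For each element $\phi$ of an orthonormal basis of $\cV_{ji}$, the round estimates $\E(\phi\,P_{ji}\hat g) = \int \hat g(u)\phi(v)\,\dd\gamma_{ij}$ from $\lceil (a\eps)^{-2}\dim\cV_{ji} \rceil$ independent draws. The resulting $\hat h_{ji} \in \cV_{ji}$ is within $\eps$, in root mean square, of the projection of $P_{ji}\hat g$. Together with $e_\ell \leq a\eps$ and Lemma \ref{lem:key}, this yields
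\begin{equation}\label{eq:h_error}
    \sfE\|\hat h_{ji} - h_{ji}\|_{L_2} \leq 3\eps.
\end{equation}

Third, the round returns $f_j^{\mathrm{new}} = -\log\big[\sum_i w_i\tilde s_{ji}\hat h_{ji}\big]_a^{1/a}$. This family is stored through the polynomials $\hat h_{ji}$, so the cost of evaluating it does not grow from round to round. By \eqref{eq:gap_lipschitz}, \eqref{eq:descent} and \eqref{eq:h_error},
\[
    \sfE\,\gap(f^{\mathrm{new}}) \leq (1 - a^4)\,\gap(f) + a^5 + 6a^{-3}\eps \leq (1 - a^4)\,\gap(f) + 2a^5.
\]
We start at $f = 0$ and run $\lceil a^{-5}\rceil$ rounds. With $d^3e^{\cO(\lambda^7)}$ operations, we obtain $f$ such that
\begin{equation}\label{eq:gap}
    \sfE\,\gap(f) \leq 2a + (4M + a^{-2})e^{-1/a} \leq 3a.
\end{equation}

\step{Step 5: proof of (a).}
Run one more round from this $f$. Put $f_i' = (\cS^\ell f)_i$ for $i \in \cI_0$; these functions are needed only in the analysis. For $j \in \cI_T$, put
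\[
    f_j' = -\log y_j, \qquad y_j = \sum_{i \in \cI_0} s_{ji}\,\big[w_i\hat h_{ji}\big]_{a^3}^{1/a}.
\]
Since $\max_i s_{ji} = 1$, we have $a^3 \leq y_j \leq K/a$. Let $h_{ji}^0 = P_{ji}[s_{ij}e^{f_i'}]$ and $\Theta_j = \sum_i w_is_{ji}h_{ji}^0 \leq 1/a$. Up to terms that do not involve the $y_j$,
\[
    \cH_s(f') = \sum_{j \in \cI_T} w_j\,\E\left(\log y_j + \Theta_j/y_j\right).
\]

Let $y_j^0$ be defined like $y_j$, with $h_{ji}^0$ in place of $\hat h_{ji}$. By \eqref{eq:flatten} and \eqref{eq:h_error}, $\sfE\|y_j - y_j^0\|_{L_1} \leq 2\eps/a$. The map $y \mapsto \log y + \Theta_j/y$ is $2a^{-7}$-Lipschitz on $[a^3, \infty)$. So replacing $y_j$ by $y_j^0$ changes the expected value of $\cH_s$ by at most $4a^2 \leq a$.

The same map increases on $[\Theta_j, \infty)$, and
\[
    \Theta_j \leq y_j^0 \leq \Theta_j + Ka^3 \leq (1 + a)(a \vee \Theta_j).
\]
Thus the value at $y_j^0$ exceeds the value at $a \vee \Theta_j$ by at most $a$. The latter choice minimizes $\cH_s(\cS^\ell f, \cdot)$ over families bounded by $M$. By \eqref{eq:flatten}, this minimum is at most $\cH(\cS^\ell f, \cS^{\ell + 1}f) + a \leq \cH(\cS f, f) + a$. Combining these three bounds with \eqref{eq:gap}, \eqref{eq:flatten} and \eqref{eq:V_H}, we find that $\psi = \psi^c - f'$ satisfies
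\begin{equation}\label{eq:final}
    \sfE\,\cJ(\psi) \leq V(c) + 7a \leq V(c) + \delta/16.
\end{equation}

For $j \in \cI_T$, we have $e^{\psi_j} = \sum_i a^3e^{p_{ji} + c_{ji}}\,[a^{-3}w_i\hat h_{ji}]_1^{B}$ with $B = a^{-4}$. An affine substitution does not change the size of a polynomial. Hence the function $\varphi$ given by \eqref{eq:nu} belongs to $\Phi(K, N)$. For $c = c^*$, the bounds \eqref{eq:duality}, \eqref{eq:truncation} and \eqref{eq:final} give $\sfE\,\KL(\pi^*, \pi^\varphi) \leq \delta/8$. This proves (a).

\step{Step 6: proof of (b).}
It remains to find a good offset. The function $V$ is convex, because $\cJ$ is convex and the constraints $\psi_i \geq p_{ij} + c_{ij} - M$ are jointly linear in $(\psi, c)$. It is $2$-Lipschitz in the maximum norm, as one sees by adding a constant to all $\psi_i$. It is also unchanged when one constant is added to all $c_{ij}$ with $i \in \cI_0$.

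Use this invariance to normalize $c^*$ so that $\min_{i \in \cI_0}\max_j c_{ij}^* = 0$. Then every $i \in \cI$ has a neighbour $l(i)$ with $c^*_{i\,l(i)} \geq 0$. Let $c'$ be obtained by clipping the entries of $c^*$ to $[-c_{\max}, c_{\max}]$. Only entries below $-c_{\max}$ increase. Since $\|p_{ij}\|_{L_2} \lesssim \kappa\Lambda^3$,
\[
    \E\big(\psi_i^{c'} - \psi_i^{c^*}\big)_+ \leq \sum_{j \sim i}\E\big(p_{ij} - p_{i\,l(i)} - c_{\max}\big)_+ \lesssim \frac{K\kappa^2\Lambda^6}{c_{\max}}.
\]
Adding $(\psi_i^{c'} - \psi_i^{c^*})_+$ to a family that is feasible for $c^*$ makes it feasible for $c'$. With $c_{\max} = CK\kappa^2\Lambda^6/\delta$, we get $V(c') \leq \cJ^* + \delta/8$. It therefore suffices to minimize $V$ over the cube $\{\|c\|_\infty \leq c_{\max}\}$, whose dimension is at most $K^2$.

For a given $c$, run Step 4. Estimate $\cE(c)$ and $\cH(\cS f, f)$ by Monte Carlo, each with mean absolute error at most $a$; for the second one, approximate $\cS f$ as in Step 4. By \eqref{eq:V_H}, \eqref{eq:flatten} and \eqref{eq:gap}, their sum estimates $V(c)$ with mean absolute error at most $6a$. This takes $\Lambda^Ce^{\cO(\lambda^7)}$ operations.

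Now fix a grid of mesh $a$ in the cube. Let $\hat V(c)$ be the median of $\cO(K^2\log(c_{\max}/a))$ independent estimates at the grid point nearest to $c$. These values are computed on demand and stored. By the Markov and Hoeffding inequalities and a union bound over the grid, $\sup|\hat V - V| \leq 30a \leq \delta/(16K^2)$ with probability at least $11/12$.

On this event, Lemma \ref{lem:annealing} produces an offset $c$ with $\sfE V(c) \leq \cJ^* + 3\delta/16$. Run Steps 4 and 5 afresh at this offset. Then $\sfE\,\cJ(\psi) - \cJ^* \leq \delta/4$ by \eqref{eq:final}. By Markov's inequality, $\cJ(\psi) \leq \cJ^* + \delta$ with overall probability at least $\frac{11}{12}\cdot\frac34 > \frac23$. Now (b) follows from \eqref{eq:duality}.

\step{Step 7: proof of (c).}
Given $x$, choose $i \in \cI_0$ minimizing $\psi_i^c(x_i^{-1}(x))$ and put $u = x_i^{-1}(x)$. Draw $j \in \cI_T$ with probability $w_j$, and draw $v = R_{ji}u + S_{ji}\zeta$. Output $x_j(v)$ with probability $a^3s_{ij}(u)s_{ji}(v)/y_j(v) \leq 1$, and otherwise repeat. By \eqref{eq:gaussian_bridge}, the output has density $e^{x^\top\Gamma y}\nu(y)/\cZ(x) = \pi^\varphi(y\,|\,x)$. The acceptance probability equals
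\[
    a^3\cZ(x)\,e^{-\psi_i^c(u)} \geq a^4\max_{l \in \cI_0} z_l\big(x_l^{-1}(x)\big),
\]
because $f_l' \leq M$. We have $z - 1 - \log z \geq 1$ for $z \leq e^{-2}$. By \eqref{eq:duality}, the maximum therefore exceeds $e^{-2}$ outside a set of $\rho_0$-measure at most $\delta$. Each trial costs $d^2e^{\cO(\lambda^6)}$ operations, which proves (c).
\myendproof

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:key}

Put $f^t = \cS^tf$ and $\eps_1 = \eps/8$. The integer $\ell$ is chosen in Step 2.

\step{Step 1: a modulus of continuity.}
For $i \in \cI$ and $u, u' \in \R^d$, let
\[
    \omega_i(u, u') = \max_{j, l}\big|\tilde\xi_{ijl}(u) - \tilde\xi_{ijl}(u')\big|, \qquad
    D_i^t(u, u') = \omega_i(u, u') + |f_i^t(u) - f_i^t(u')|.
\]
Note that $|\log\tilde s_{ij}(u) - \log\tilde s_{ij}(u')| \leq \omega_i(u, u')$. Draw $j \sim i$ with probability $w_j$ and, independently, $\zeta \sim \gamma$. Set $U = R_{ji}u + S_{ji}\zeta$ and $U' = R_{ji}u' + S_{ji}\zeta$. Let
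\[
    \Xi = \tilde s_{ij}(u)\,\tilde s_{ji}(U)\,e^{f_j^{t - 1}(U)} \in (0, 1/a],
\]
and define $\Xi'$ in the same way from $u'$ and $U'$. Then $e^{-f_i^t(u)} = a \vee \E\Xi$. If $f_i^t(u) < f_i^t(u')$, then $\E\Xi > a$, and Jensen's inequality gives
\[
    f_i^t(u') - f_i^t(u) \leq \log\frac{\E\Xi}{\E\Xi'} \leq \E\left[\frac{\Xi}{\E\Xi}\log\frac{\Xi}{\Xi'}\right].
\]
The opposite case is symmetric, and the case of equality is trivial. So there is a weight $0 \leq W \leq e^{2M}$ with $\E W = 1$, measurable in $(u, u', j, \zeta)$, such that
\begin{equation}\label{eq:one_step}
    D_i^t(u, u') \leq 2\omega_i(u, u') + \E\left[W\,D_j^{t - 1}(U, U')\right].
\end{equation}

For $t = 1$ we use smoothing instead. If $|g| \leq e^M$, then $\nabla P_{ij}g(u) = R_{ij}S_{ji}^{-1}\E[\zeta\,g(R_{ji}u + S_{ji}\zeta)]$ has norm at most $e^M\theta^{-1/2}$. Hence
\begin{equation}\label{eq:first_step}
    D_i^1(u, u') \leq 2\omega_i(u, u') + e^{2M}\theta^{-1/2}\|u - u'\|.
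\end{equation}

Fix $i \in \cI_0$ and repeat the random step to obtain a chain $(i_t, U_t, U_t')$ started at $(i, u, u')$. Iterating \eqref{eq:one_step} and finishing with \eqref{eq:first_step}, we get
\[
    D_i^\ell(u, u') \leq 2\sum_{t = 0}^{\ell - 1}\E\left[W_t\,\omega_{i_t}(U_t, U_t')\right] + e^{2M}\theta^{-1/2}\varrho^{\ell - 1}\|u - u'\|,
\]
where $0 \leq W_t \leq e^{2Mt}$ and $\E W_t = 1$. Put $q = 2M(t + 1)$. By Jensen's inequality, the $t$-th expectation is at most $(\E W_t\omega_{i_t}^q)^{1/q} \leq e\,(\E\omega_{i_t}^q)^{1/q}$.

Condition on the path $i_1, \dots, i_t$ and put $R = R_{i_ti_{t - 1}}\cdots R_{i_1i}$. Then $U_t = Ru + \zeta_t$ and $U_t' = Ru' + \zeta_t$ with $\zeta_t \sim \cN(0, I_d - RR^\top)$. For each of the at most $K^2$ quadratics $\tilde\xi$ that enter $\omega_{i_t}$,
\[
    \tilde\xi(U_t) - \tilde\xi(U_t') = \chi(u) - \chi(u') + \zeta_t^\top H(u - u'),
\]
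where $\chi = \tilde\xi(R\,\cdot) - \E\tilde\xi(R\,\cdot)$ and $H = (\nabla^2\tilde\xi)R$. Let $\cX_t$ be the set of all pairs $(\chi, H)$ that arise from paths of length $t$. It depends neither on $f$ nor on $c$. Every quadratic $\xi$ satisfies $\Var\,\xi = \|\nabla^2\xi\|_F^2/2 + \|\nabla\xi(0)\|^2$. Therefore,
\begin{equation}\label{eq:features}
    |\cX_t| \leq K^{t + 2}, \qquad \|\chi\|_{L_2} \leq L\varrho^t, \qquad \|H\|_F \leq 2L\varrho^t.
\end{equation}
The maximum modulus of $K^2$ centred Gaussian variables has $L_q$-norm at most $K^{2/q}\sqrt q \leq e\sqrt q$ times the largest standard deviation. Fix $j \in \cI_T$ and let $g = \tilde s_{ij}e^{f_i^\ell} \in (0, e^M]$. Since $|g(u) - g(u')| \leq e^MD_i^\ell(u, u')$, we conclude that
\begin{equation}\label{eq:modulus}
    |g(u) - g(u')| \leq L_1\sum_{t \geq 0}\sqrt{t + 1}\,\max_{(\chi, H) \in \cX_t}\Big(|\chi(u) - \chi(u')| + \|H(u - u')\|\Big) + L_1\varrho^\ell\|u - u'\|,
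\end{equation}
where $L_1 = e^{\cO(\lambda)}$ does not depend on $\ell$.

\step{Step 2: $g$ is close to a function of few quadratics.}
For an integer $t_0$, put
\[
    \tau(u) = L_1\sum_{t > t_0}\sqrt{t + 1}\,\max_{(\chi, H) \in \cX_t}\big(|\chi(u)| + \|Hu\|\big).
\]
By hypercontractivity and \eqref{eq:features}, each function under the maximum has $L_q$-norm $\cO(qL\varrho^t)$ for $q \geq 2$. Taking $q = 2(t + 2)\log K$ shows that the maximum has $L_2$-norm $\cO((t + 2)L\varrho^t\log K)$. Thus $\|\tau\|_{L_2} \leq \eps_1$ for some $t_0 \lesssim \kappa\lambda$. The number $N_1$ of pairs in $\cX_0 \cup \dots \cup \cX_{t_0}$ is at most $K^{t_0 + 3} = e^{\cO(\lambda^2)}$. Collect their quadratics into a map $\boldsymbol\chi : \R^d \to \R^{N_1}$.

Let $\eta \in (0, 1)$. For each of these $N_1$ matrices $H$, take the right singular vectors with singular values above $\eta$. Let $\Pi$ be the orthogonal projector onto the span of all these vectors. Its rank is at most $4N_1L^2/\eta^2$, and $\|Hz\| \leq 2L\|\Pi z\| + \eta\|z\|$ for all $z$. Let $\ell$ be the least odd integer with $\varrho^\ell \leq \eta$. Then \eqref{eq:modulus} implies
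\[
    |g(u) - g(u')| \leq \tau(u) + \tau(u') + L_2\big(\|\boldsymbol\chi(u) - \boldsymbol\chi(u')\| + \|\Pi(u - u')\| + \eta\|u - u'\|\big),
\]
where $L_2 = e^{\cO(\lambda)}$ does not depend on $\eta$. For $z \in \R^{N_1}$ and $u \in \R^d$, define
\[
    \Psi(z, u) = e^M \wedge \inf_{u'}\Big\{g(u') + \tau(u') + L_2\big(\|z - \boldsymbol\chi(u')\| + \|\Pi(u - u')\| + \eta\|u - u'\|\big)\Big\}.
\]
The previous inequality and the choice $u' = u$ give $|\Psi(\boldsymbol\chi(u), u) - g(u)| \leq \tau(u)$.

Set $\overline\Psi(z, \Pi u) = \E\Psi(z, \Pi u + (I_d - \Pi)\zeta)$ with $\zeta \sim \gamma$. Along the kernel of $\Pi$, the function $\Psi(z, \cdot)$ is $L_2\eta$-Lipschitz. By Gaussian concentration conditionally on $\Pi u$, for each fixed $z$ the difference $\Psi(z, u) - \overline\Psi(z, \Pi u)$ is sub-Gaussian under $\gamma$ with variance proxy $(L_2\eta)^2$.

Let $r = e^ML\sqrt{N_1}/\eps_1$, so that $\gamma(\|\boldsymbol\chi\| > r) \leq e^{-2M}\eps_1^2$. Take an $(\eps_1/L_2)$-net $\mathcal M$ of the ball of radius $r$ in $\R^{N_1}$ with $\log|\mathcal M| \leq N_1\log(3rL_2/\eps_1)$. This bound is $e^{\cO(\lambda^2)}$ and does not depend on $\eta$. Both $\Psi$ and $\overline\Psi$ take values in $[0, e^M]$ and are $L_2$-Lipschitz in $z$. Hence
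\[
    \big|g(u) - \overline\Psi(\boldsymbol\chi(u), \Pi u)\big| \leq \tau(u) + e^M\mathbf 1\{\|\boldsymbol\chi(u)\| > r\} + 2\eps_1 + \max_{z \in \mathcal M}\big|\Psi(z, u) - \overline\Psi(z, \Pi u)\big|.
\]
The root mean square of the maximum is $\cO(L_2\eta\sqrt{\log(2|\mathcal M|)})$. We fix $\eta$ with $1/\eta = e^{\cO(\lambda^2)}$ so that it is at most $\eps_1$. This gives $\ell \lesssim \kappa\lambda^2 \leq \lambda^3$.

Append to $\boldsymbol\chi$ the coordinates of $\Pi u$ in an orthonormal basis of the range of $\Pi$, and divide all entries by $2L$. We obtain $N_2 = e^{\cO(\lambda^2)}$ quadratics $\chi_\alpha$ with
\[
    \nabla\chi_\alpha(u) = G_\alpha u + l_\alpha, \qquad \|G_\alpha\|_F \leq 1, \qquad \|l_\alpha\| \leq 1.
\]
We have shown that $g$ is within $5\eps_1$, in root mean square, of a function of these quadratics. That function takes values in $[0, e^M]$ and is $e^{\cO(\lambda)}$-Lipschitz.

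\step{Step 3: Hermite expansion.}
Let $k = \lceil\theta^{-1}\log(e^M/\eps_1)\rceil \lesssim \lambda^2$. Convolve the function from Step 2 with $\cN(0, \sigma_1^2I_{N_2})$. For a suitable $\sigma_1$ with $1/\sigma_1 = e^{\cO(\lambda^2)}$, its values change by at most $\eps_1$. Its partial derivatives of order $r \leq k$ become bounded by $e^M\sigma_1^{-r}\sqrt{r!} = e^{\cO(k\lambda^2)}$. Let $\overline g$ be its composition with $(\chi_\alpha)$, so that $\|g - \overline g\|_{L_2} \leq 6\eps_1$.

Put $T_r = \E\nabla^r\overline g$. By Lemma \ref{lem:hermite},
\begin{equation}\label{eq:hermite}
    P_{ji}\overline g = \sum_{r \geq 0}\frac1{r!}\big\langle R_{ji}^{\otimes r}T_r, \He_r\big\rangle,
\end{equation}
and the part with $r > k$ has norm at most $\varrho^ke^M \leq \eps_1$.

Let $r \leq k$. By the chain and product rules, $\nabla^r\overline g(u)$ is a sum of at most $(2N_2 + k)^k$ terms. Up to the order of the indices, each term is a scalar $\beta(u)$ with $|\beta| \leq e^{\cO(k\lambda^2)}$ times a tensor product of factors $G_\alpha$, $l_\alpha$ and $G_\alpha u$. Expand the tensor power of $u$ in this product by \eqref{eq:wick}. A matched pair of factors $G_\alpha u$ and $G_{\alpha'}u$ becomes the matrix $G_\alpha G_{\alpha'}$. After integration, $T_r$ is a sum of $e^{\cO(k\lambda^2)}$ tensor products. Each consists of factors $G_\alpha$, $G_\alpha G_{\alpha'}$ and $l_\alpha$, all of Frobenius norm at most one, and of a single factor
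\[
    (G_{\alpha_1} \otimes \dots \otimes G_{\alpha_s})\,\E[\beta\,\He_s], \qquad 0 \leq s \leq k.
\]
Here $\|\E[\beta\,\He_s]\|_F \leq \sqrt{s!}\,\|\beta\|_{L_2} = e^{\cO(k\lambda^2)}$.

In this last factor, remove from each $G_\alpha$ the eigenvalues of modulus at most $\eta_1$. At most $\eta_1^{-2}$ eigenvectors of each $G_\alpha$ remain, and the operator $G_{\alpha_1} \otimes \dots \otimes G_{\alpha_s}$ changes by at most $k\eta_1$ in operator norm. We fix $\eta_1$ with $1/\eta_1 = e^{\cO(k\lambda^2)}$ so that each $T_r$ changes by at most $\eps_1/(k + 1)$ in Frobenius norm. Then \eqref{eq:hermite} changes by at most $\eps_1$.

Consider the list of all $G_\alpha$, $G_\alpha G_{\alpha'}$, $l_\alpha$ and the remaining eigenvectors. It has $e^{\cO(k\lambda^2)}$ items and does not depend on $f$. Each modified $T_r$ is a linear combination of tensor products $T$ of items from the list. The order of the indices is irrelevant, because $\He_r$ is symmetric. There are $e^{\cO(k^2\lambda^2)} = e^{\cO(\lambda^6)}$ such products of order $r \leq k$. Therefore $h_{ji} = P_{ji}g$ is within $8\eps_1 = \eps$ of the span of the polynomials $\langle R_{ji}^{\otimes r}T, \He_r\rangle$.

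Finally, $R_{ji}^{\otimes r}T$ is again a tensor product of vectors and matrices. Expand $\He_r$ by \eqref{eq:wick}. Each of the at most $k^k$ matchings joins these vectors and matrices into chains and cycles. A chain with two unmatched ends gives a quadratic form, a chain with one gives a linear form, and everything else gives a scalar. We let $\cV_{ji}$ be the span of all resulting products, each of which has degree at most $k$. They are obtained by matrix multiplications and spectral decompositions. By Wick's formula, the inner product of two of them is a sum over at most $(2k)^k$ perfect matchings, each evaluated by $\cO(k)$ matrix multiplications. This gives the stated cost.
\myendproof

\section{Proof of Theorem \ref{th:lower}}

Here $\Gamma = \Gamma_0I_d$, where $\Gamma_0 > 0$ depends only on $b$, $T$ and $\sigma$. Index the source components by $1$ and $2$, so that $x_i(u) = iu$, and the target by $3$. Take $\kappa = 1 \vee 2\Gamma_0$ and $\theta = 1/(3\kappa)$. The symbol $o(1)$ refers to $d \to \infty$ with $\Gamma_0$ and $D$ fixed, uniformly in $\pi$.

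\step{Step 1: the conditional law under $\pi^*$ has a sharp radial edge.}
We have $R_{i3} = r_iI_d$ with $0 < r_1 < r_2 \leq 1 - \theta$, and $p_{3i}(v) = i\Gamma_0r_i\|v\|^2/2$. Put
\[
    F_i = p_{i3} + c_{i3}^* - \psi_i^*, \qquad G_i = p_{3i} + c_{3i}^* - \psi_3^*.
\]
Then $G_2(v) - G_1(v) = \beta_0(\|v\|^2 - z_0)$ for a constant $\beta_0 > 0$ and some $z_0 = z_0(d)$.

By \eqref{eq:gaussian_bridge}, $\pi^* = \pi_1 + \pi_2$, where $\pi_i$ is the image of $\frac12e^{F_i(u) + G_i(v)}\gamma_{i3}(\dd u, \dd v)$ under $(u, v) \mapsto (iu, v)$. The $u$-marginal of each of these measures is $\gamma/2$, and their $v$-marginals sum to $\gamma$. By \eqref{eq:moment} and Markov's inequality, the set where one of $F_i$, $G_1$, $G_2$ exceeds $\frac18\log d$ has mass $o(1)$. Outside this set,
\begin{equation}\label{eq:domination}
    e^{F_i + G_i} \leq d^{1/4}\,e^{G_i - G_1 \vee G_2} \leq d^{1/4}.
\end{equation}
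The density of $\|v\|^2$ under $\gamma$ is $\cO(d^{-1/2})$. Consequently,
\[
    \pi_1(\|y\|^2 > z_0) + \pi_2(\|y\|^2 \leq z_0) \leq o(1) + d^{1/4}\int e^{-\beta_0|\,\|v\|^2 - z_0|}\,\gamma(\dd v) = o(1).
\]
It follows that $\gamma(\|y\|^2 \leq z_0) = 1/2 + o(1)$, and the central limit theorem gives $z_0 = d + o(\sqrt d)$.

For a fixed $t \in (0, 1]$, define
\[
    E = \{\|x\|^2 \leq 2d\}, \quad
    S_- = \{z_0 - t\sqrt d < \|y\|^2 \leq z_0\}, \quad
    S_+ = \{z_0 < \|y\|^2 \leq z_0 + t\sqrt d\}.
\]
The restriction of $\pi^*$ to $E \times \R^d$ is within $o(1)$ of $\pi_1$ in total variation. The density of $\cN(0, 2)$ exceeds $1/5$ on $[-1, 0]$. Hence
\begin{equation}\label{eq:edge}
    \pi^*(E \times S_-) - \pi^*(E \times S_+) = \gamma(S_-) + o(1) \geq t/5 - o(1).
\end{equation}

\step{Step 2: flat components carry little weight.}
Let $d' = \lceil d/2\rceil$ and $\eta = \theta/(2e(2D)^4)$. Call a Gaussian component of $\pi(\cdot\,|\,x)$ \emph{flat} if at least $d'$ eigenvalues of its covariance are below $\eta$. Let $\mu$ be its mean, and let $\Pi$ project onto $d'$ corresponding eigenvectors. By Markov's inequality, the component gives probability at least $1/2$ to the cylinder $\{y : \|\Pi(y - \mu)\|^2 \leq 2\eta d'\}$.

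Under $\gamma_{i3}$, the conditional covariance of $v$ given $u$ is at least $\theta I_d$. A ball of radius $\sqrt{2\eta d'}$ in $\R^{d'}$ has volume at most $(4\pi e\eta)^{d'/2}$. So the cylinder has conditional probability at most $(2e\eta/\theta)^{d'/2} \leq (2D)^{-d}$.

Let $\mathcal C$ be the set of pairs $(x, y)$ such that $y$ lies in the cylinder of some flat component of $\pi(\cdot\,|\,x)$. There are at most $D^d$ components, so \eqref{eq:domination} gives $\pi^*(\mathcal C) \leq o(1) + d^{1/4}2^{-d} = o(1)$. The total weight of the flat components, averaged over $x$ under $\pi$, is thus at most $2\pi(\mathcal C) \leq 2\,\TV(\pi^*, \pi) + o(1)$.

\step{Step 3: the other components have no edge.}
A component that is not flat has at least $d'$ eigenvalues not smaller than $\eta$. It is the law of $Y = Y' + \sqrt\eta\,\Pi\zeta$, where $\Pi$ is a projector of rank $d'$ and $\zeta \sim \gamma$ is independent of $Y'$. Condition on $Y'$ and rotate $\Pi Y'$ onto a coordinate axis of the range of $\Pi$. This shows that $\|Y\|^2$ has the law of $\eta\chi^2_{d' - 1}$ plus an independent variable.

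By Fourier inversion, for $p > 4$ the derivative of the $\chi_p^2$ density is bounded by
\[
    \frac1{2\pi}\int|s|\,(1 + 4s^2)^{-p/4}\,\dd s = \frac1{2\pi(p - 4)}.
\]
For large $d$, the density of $\|Y\|^2$ is therefore $(\eta^2d)^{-1}$-Lipschitz. So the probabilities of $S_-$ and $S_+$ under this component differ by at most $t^2/\eta^2$. Together with Step 2, this gives
\[
    \pi(E \times S_-) - \pi(E \times S_+) \leq t^2/\eta^2 + 2\,\TV(\pi^*, \pi) + o(1).
\]
Comparing with \eqref{eq:edge}, we obtain $4\,\TV(\pi^*, \pi) \geq t/5 - t^2/\eta^2 - o(1)$. The choice $t = \eta^2/10$ gives $\TV(\pi^*, \pi) \geq \eta^2/400 - o(1)$, and $\eta^2$ is a constant multiple of $\theta^2D^{-8}$.
\myendproof

\section{Proof of Corollary \ref{cor:samples}}

Consider any output of the algorithm on a pair from $\cG$, with $\nu$ and $\cZ$ as in \eqref{eq:nu}. We first show that
\begin{equation}\label{eq:growth}
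    |\log\nu(x)| + |\log\cZ(x)| \leq \Upsilon^{C_1}(1 + \|x\|^2) \quad \text{for all $x \in \R^d$},
\end{equation}
where $C_1$ is an absolute constant. The numbers $M$ and $c_{\max}$, and the coefficients of the quadratics $\log\sfp_j$ and $p_{ij} \circ x_i^{-1}$, are bounded by a power of $\Upsilon$. Also $|\psi_j - \psi_j^c| \leq 3M$. This gives the bound on $\log\nu$. By \eqref{eq:gaussian_bridge}, $\cZ \circ x_i \leq a^{-3}e^{\psi_i^c}$. By Jensen's inequality, $\log\cZ(x) \geq \int\log(\nu/\gamma)\,\dd\gamma$, where $\gamma$ also denotes the standard Gaussian density. This proves \eqref{eq:growth}.

Let $\cL(\varphi) = \int\rho_0\log\cZ - \int\rho_T\log\nu$. It differs from $\KL(\pi^*, \pi^\varphi)$ by a constant that does not depend on $\varphi$. Define $\cL'$ in the same way from $\rho_0'$ and $\rho_T'$. If both total variation distances are at most $\tau$, then \eqref{eq:growth} and the Cauchy--Schwarz inequality give $|\cL - \cL'| \leq \Upsilon^{C_2}\sqrt\tau$ on all outputs. For $\tau = \Upsilon^{-C}$ with $C$ large, this is at most $\delta/2$. Let $\varphi$ and $\varphi^\circ$ be successful outputs for $(\rho_0', \rho_T')$ and $(\rho_0, \rho_T)$, respectively. Then
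\[
    \cL(\varphi) \leq \cL'(\varphi) + \delta/2 \leq \cL'(\varphi^\circ) + 3\delta/2 \leq \cL(\varphi^\circ) + 2\delta.
\]
Since $\KL(\pi^*, \pi^{\varphi^\circ}) \leq \delta$, this proves (i).

Discretizing the $\cO(Kd^2)$ parameters gives a $\tau$-net of $\cG$ in total variation with log-cardinality $\cO(Kd^2\log\Upsilon)$. Let $\Phi$ contain one successful output for each pair of points of the net. By (i), $\Delta(\Phi) \leq 3\delta$. Up to a term that does not depend on $\varphi$, the objective \eqref{eq:erm} is the empirical version of $\cL$. By \eqref{eq:growth}, its summands are sub-exponential with norm bounded by a power of $\Upsilon$. Apply Bernstein's inequality to each sample separately and take a union bound over $\Phi$. With the stated probability, the empirical version is within $\delta/2$ of $\cL$ on all of $\Phi$. This proves (ii).
\myendproof

\section{Auxiliary results}\label{sec:aux}

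Besides Gaussian concentration and hypercontractivity, we use the following known facts. The first is the existence theorem for entropic transport, applied to the integrable cost $-\log\sfq_T$, which is bounded below.

\begin{Lem}[{\citealp[Theorem 4.2]{nutz22}}]\label{lem:existence}
There are $\psi_0^* \in L_1(\rho_0)$ and $\psi_T^* \in L_1(\rho_T)$ such that $\pi^*(x, y) = \rho_0(x)\rho_T(y)\exp\{x^\top\Gamma y - \psi_0^*(x) - \psi_T^*(y)\}$.
\end{Lem}

\begin{Lem}[{\citealp{borell82}; \citealp[Theorem 1]{chen15}}]\label{lem:reverse}
Let $(U, U')$ be jointly Gaussian with marginals $\gamma$ and cross-covariance of norm at most $1 - \theta$, where $\theta \in (0, 1)$. Then all measurable $g, g' \geq 0$ satisfy
\[
    \E\,g(U)g'(U') \geq (\E g^\theta)^{1/\theta}\,(\E g'^{\,\theta})^{1/\theta}.
\]
\end{Lem}

\begin{Lem}[{\citealp[Theorem 8]{carbery01}}]\label{lem:cw}
Every nonzero quadratic $\xi$ satisfies $\gamma(|\xi| \leq t\|\xi\|_{L_2}) \lesssim \sqrt t$ for all $t > 0$.
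\end{Lem}

\begin{Lem}[{\citealp[Chapters 3 and 4]{janson97}}]\label{lem:hermite}
For a partial matching $\mathsf m$ of $\{1, \dots, r\}$ with $|\mathsf m|$ pairs, let $I_{\mathsf m} \otimes T$ be the tensor with an identity matrix on each matched pair of indices and $T$ on the other indices. The Hermite tensors satisfy
\begin{equation}\label{eq:wick}
    \He_r(u) = \sum_{\mathsf m}(-1)^{|\mathsf m|}\,I_{\mathsf m} \otimes u^{\otimes(r - 2|\mathsf m|)}, \qquad
    u^{\otimes r} = \sum_{\mathsf m}I_{\mathsf m} \otimes \He_{r - 2|\mathsf m|}(u),
\end{equation}
and $\|\langle T, \He_r\rangle\|_{L_2} \leq \sqrt{r!}\,\|T\|_F$. Every square-integrable $g$ has an orthogonal expansion $g = \sum_r\langle T_r, \He_r\rangle/r!$, where $T_r = \E[g\,\He_r]$ and $\|g\|_{L_2}^2 = \sum_r\|T_r\|_F^2/r!$. If $g$ is smooth and its derivatives grow polynomially, then $T_r = \E\nabla^rg$. The operator $P_{ji}$ replaces $T_r$ by $R_{ji}^{\otimes r}T_r$.
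\end{Lem}

\begin{Lem}[{\citealp[Corollary 1]{belloni15}}]\label{lem:annealing}
Let $V$ be convex and Lipschitz on a cube in $\R^p$, and let $\sup|\hat V - V| \leq \epsilon/p$. A randomized algorithm that evaluates only $\hat V$ returns a point $c$ with $\sfE V(c) \leq \min V + \epsilon$. Its number of steps is polynomial in $p$ and in the logarithms of $1/\epsilon$, the Lipschitz constant and the side of the cube.
\end{Lem}

\end{document}
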